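# Parallel Convex Optimization without Locality: Tight Round–Width Tradeoffs for Arbitrary Linear Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Does optimization need many adaptive rounds only because a gradient is a local measurement? We let a query return any $d+1$ linear functionals of the objective, computed exactly. Integrals, Fourier coefficients and derivatives of every order are all allowed. For every fixed condition number $\kappa>1$, locating the minimizer within $\delta$ using $q$ queries per round still takes

$$\Theta_\kappa\left(\max\left\{1,\frac{d\log(1/\delta)}{d+\log q}\right\}\right)$$

rounds, uniformly in $d$ and $q$, even with randomization. Gradients attain this rate. They also attain the leading constant for wide batches and the work exponent $\delta^{-d/R+o(1)}$ for $R$ rounds. The proof hides a nested search problem among bounded random decoys.

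We also prove a lifting theorem that transfers chain lower bounds from point evaluations to arbitrary linear queries without losing a round. It gives $\Omega(\min\{\varepsilon^{-2},\sqrt{d/\log(2dq)}\})$ rounds for Lipschitz convex objectives, and the optimal $\Omega(\sqrt\kappa\log(1/\delta))$ rounds in high dimension. All these lower bounds hold for polynomial objectives.

## 1 Introduction

A round lower bound usually rests on a hiding place. The next piece of information is stored in a small region, and a batch is unlikely to put a point there. Li (preprint) makes this explanation exact on an interval. For smooth strongly convex objectives, $q$ value–gradient queries per round require $\Theta_\kappa(\max\{1,\log(1/\delta)/\log(q+1)\})$ rounds, because the unresolved objectives agree outside a small interval.

An integral has no difficulty reaching that interval. Indeed, any finite family of objectives, including Li's, is identified by a single linear functional: choose one that vanishes on none of the pairwise differences. Nonlocal measurements can also improve minimax rates. For Lipschitz convex functions on an interval, one batch of $q$ linear measurements achieves gap $q^{-2+o(1)}$, whereas values and gradients cannot beat order $q^{-1}$ (Appendix A.3).

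This leads to the following question.

> Are adaptive rounds still necessary when every query may read the whole objective, linearly and with infinite precision?

We show that they are. For a fixed curvature range, the entire round–width tradeoff survives, in every dimension.

**Why linear queries?** They include exact Gaussian smoothing, moments, wavelet coefficients and Hessian–vector products. Some restriction is necessary, since the nonlinear map $f\mapsto\arg\min f$ solves the problem in one query. Linear information is also the standard general model of information-based complexity (Traub, Wasilkowski and Woźniakowski, 1988).

**Result.** For fixed $\kappa>1$, randomized algorithms with arbitrary linear queries need the same order of rounds as deterministic algorithms with gradients. This holds for all $d$, all $q$ and all small $\delta$ (Theorem 3.1). In high dimension, accelerated gradient descent remains optimal against exponentially wide batches of linear queries. For polynomial widths, the subgradient method remains optimal up to order $\sqrt{d/\log d}$ rounds (Theorem 3.3).

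**Mechanism.** A functional that looks into many possible hiding places also collects whatever else is stored there. We fill the wrong places with small random decoys. They belong to the objective, so replies remain exact. Measuring many cells at once then drowns the signal, and measuring a few probably misses it.

Three difficulties arise. The decoys must leave the minimizer and the curvature range intact. Their distribution depends on the secret and may itself disclose it. Finally, old measurements remain available and may become useful later. We address these with decoys that decay away from the hidden path, and with a trace potential that increases by at most one per scalar measurement.

**Position relative to prior work.** The classical convex lower bounds concern local oracles (Nemirovski and Yudin, 1983; Braun, Guzmán and Pokutta, 2017). So do the parallel bounds of Nemirovski (1994), Diakonikolas and Guzmán (2019), and Bubeck et al. (2019). The last paper reaches depth $\sqrt{d/\log^3d}$ with polynomially many gradients. Dorn (2026) treats batches of higher derivatives, and uses Gaussian perturbations in some of his lower bounds.

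For arbitrary linear functionals, the closest classical result is Sikorski's (1982) optimality of bisection. It is deterministic and sequential, and imposes no two-sided derivative bounds. Width-based lower bounds for randomized linear information count measurements and do not separate rounds; see Krieg, Novak and Ullrich (2024).

Several of our ingredients are borrowed. The linear plateau and nested geometry come from Li. Hiding a sparse signal under Gaussian noise, and the divergence calculation in Lemma 5.1, are familiar from adaptive sensing (Arias-Castro, Candès and Davenport, 2013; Price and Woodruff, 2013). Our chain condition abstracts the robust chains of Woodworth and Srebro (2016) and Carmon et al. (2020). The round-by-round hybrid resembles the quantum argument of Garg et al. (2021). Section 6.3 gives a blockwise variant of the wall of Bubeck et al., and Section 6.4 modifies Nesterov's (2004) chain.

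The contribution is the two decoy constructions and the round bounds they yield without locality. We know of no earlier bounds of this kind.

**Reading guide.** Section 2 gives the model and upper bound, and Section 3 states the theorems. Sections 4 and 5 prove the tradeoff. Section 6 proves and applies the lifting theorem. Section 7 treats analytic objectives and remaining questions. Elementary calculations are in Appendix A.

## 2 Model and elementary upper bound

### 2.1 Function classes and oracle

Let $B$ be the closed Euclidean unit ball in $\mathbb R^d$. Define

$$\mathcal F_\kappa=\{f\in C^\infty(B): I\preceq\nabla^2f\preceq\kappa I\},\qquad
\mathcal L=\{f\in C^\infty(B): f\text{ convex},\ \|\nabla f\|\le1\}.$$

On $\mathcal F_\kappa$, the goal is a point within $\delta$ of the constrained minimizer $x_f^*$. On $\mathcal L$, it is a point with objective gap at most $\varepsilon$.

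**Assumption 2.1 (Linear information).** A query is any linear map $C^\infty(B)\to\mathbb R^{d+1}$, and its value at $f$ is returned exactly. Continuity is not required.

**Assumption 2.2 (Batched adaptivity).** There are at most $R$ rounds. Each has at most $q$ queries, chosen from a private seed and the replies of earlier rounds. A round therefore contains at most $m:=(d+1)q$ scalar measurements. Decision rules are defined on all reply sequences. They are measurable when the queries are restricted to any finite-dimensional subspace.

**Assumption 2.3 (Worst-case guarantee).** The output $\hat x\in B$ succeeds with probability at least $2/3$ on every function in the class.

Let $R^*_{\rm lin}(d,q,\delta)$ be the least admissible $R$ on $\mathcal F_\kappa$. Define $R^*_{\rm grad}\ge R^*_{\rm lin}$ in the same way for deterministic algorithms using only gradients.

Our priors do not depend on the algorithm's seed, so in the proofs we condition on the seed. Logarithms are natural, $c$ and $C$ denote absolute positive constants, and TV denotes total variation distance.

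### 2.2 What gradients already give

**Proposition 2.4.** *With $R$ rounds of $q$ gradients, a deterministic algorithm achieves*

$$\|\hat x-x_f^*\|\le\min\left\{\frac{\kappa-1}{\kappa+1},\ 3\kappa q^{-1/d}\right\}^R.$$

*Proof.* Put $\beta=(\kappa-1)/(\kappa+1)$. The projected gradient map $P(x)=\Pi_B(x-2\nabla f(x)/(\kappa+1))$ is a $\beta$-contraction with fixed point $x_f^*$. Iterating it from zero gives the first bound.

For the second, we may assume $\nu=3q^{-1/d}\le1$. Suppose $x_f^*$ lies in a known ball of radius $r$. The intersection of that ball with $B$ contains a $\nu r$-net of at most $(3/\nu)^d=q$ points. Query them and select one minimizing $\|x-P(x)\|$. Since

$$(1-\beta)\|x-x_f^*\|\le\|x-P(x)\|\le(1+\beta)\|x-x_f^*\|,$$

the selected point is within $\kappa\nu r$ of $x_f^*$. Repeat from this point. $\square$

## 3 Main results and proof architecture

**Theorem 3.1 (Round–width tradeoff for linear information).** *For every $\kappa>1$ there is $c_\kappa\in(0,1/2)$ with the following property. Let $d,q\ge1$ and $n\ge R\ge0$ be integers, and put*

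$$\Lambda=\frac{n+1}{n-R+1},\qquad Q=q\Lambda^3.$$

*For every randomized $R$-round algorithm, some $f\in\mathcal F_\kappa$ satisfies*

$$\mathbb P\left(\|\hat x-x_f^*\|>c_\kappa^{\,n+1}(Q\log 2Q)^{-n/d}\right)>\frac13. \tag{3.1}$$

*Consequently, for $0<\delta\le c_\kappa$:*

*(a) Uniformly in $d$ and $q$, both $R^*_{\rm lin}$ and $R^*_{\rm grad}$ are*

$$\Theta_\kappa\left(\max\left\{1,\frac{d\log(1/\delta)}{d+\log q}\right\}\right).$$

*(b) If $(\log q)/d\to\infty$ and $d\log(1/\delta)/\log q\to\infty$, both equal $(1+o(1))\,d\log(1/\delta)/\log q$.*

*(c) For fixed $d$, $\kappa$ and $R\ge1$, the least total query budget in either model is $\Omega(\delta^{-d/R}/\log(1/\delta))$ and $O(\delta^{-d/R})$.*

The dependence on a large condition number requires a different hard family. We obtain it from a general transfer principle.

Let $\Sigma_1,\dots,\Sigma_n$ be finite alphabets, and let $*$ be an additional blank symbol. For each point $x$ of a set $X$, fix subsets $A_i(x)\subseteq\Sigma_i$ of density at most $p$. Say that $x$ *detects* $\theta_i$ if $\theta_i\in A_i(x)$. A blank is never detected.

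An array $g(x,\theta)$, indexed by $x\in X$ and $\theta\in\prod_i(\Sigma_i\cup\{*\})$, is a *chain* if it satisfies:

> **(C)** For $i\ge2$, if $x$ detects neither $\theta_{i-1}$ nor $\theta_i$, then replacing $\theta_i$ by $*$ does not change $g(x,\theta)$.

This condition concerns only values at individual points.

**Theorem 3.2 (Round-preserving lifting).** *Let $X$ be finite, let $g$ be a chain with $|g|\le1$, and let $T\ge1$ satisfy $p\le c/(n^5T^2)$. There is a random vector $F\in\mathbb R^X$, jointly distributed with a uniform $\theta\in\prod_i\Sigma_i$, such that:*

*(i) $\mathbb E\|F-g(\cdot,\theta)\|_\infty\le Cn^{5/2}T\sqrt{p\log(2|X|)}$.*

*(ii) Let $Y$ be the transcript of any algorithm taking at most $T$ scalar linear measurements of $F$ in $R<n$ rounds. Then $(\theta,Y)$ is within TV distance $1/20$ of a pair $(\theta,Y')$ in which $Y'$ is independent of $\theta_{>R}$.*

**Theorem 3.3 (High dimension).** *Under Assumptions 2.1 to 2.3:*

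*(a) Achieving gap $\varepsilon$ on $\mathcal L$ requires*

$$R\ge\left\lfloor c\min\left\{\varepsilon^{-2},\sqrt{d/\log(2dq)}\right\}\right\rfloor.$$

*(b) If $\kappa\ge100$, $\delta\le1/16$ and $d\ge C\kappa^{5/2}\log(1/\delta)\log(dq/\delta)$, then*

$$R^*_{\rm lin}\ge\frac{\sqrt\kappa}{10}\log\frac1{8\delta}.$$

The rates $\varepsilon^{-2}$ and $\sqrt\kappa\log(1/\delta)$ are attained with one gradient per round, by the subgradient method and restarted acceleration (Nesterov, 2004). With polynomial width, randomized smoothing takes $O(d^{1/4}/\varepsilon)$ rounds (Duchi, Bartlett and Wainwright, 2012). Part (a) thus identifies, up to a factor $\sqrt{\log d}$, the depth at which the subgradient method stops being optimal.

## 4 A smooth family with room for decoys

Fix the parameters of Theorem 3.1 and set

$$t=\frac1{36\Lambda},\qquad A=128\,dm\,t^{-3},\qquad N=2\lceil A\log A\rceil,\qquad \rho^2=\frac1{8d\log N}.$$

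Since $\log N\le2\log A$ and $N\le Cd^3Q\log2Q$, we have

$$N\rho^2\ge16m/t^3,\qquad N^{1/d}\le C(Q\log 2Q)^{1/d}. \tag{4.1}$$

### 4.1 A linear plateau in every cell

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1/4]$ and zero on $[3/4,\infty)$. Let $b(y)=\chi(\|y\|^2)y$. This map is supported in the open unit ball and equals $y$ when $\|y\|\le1/2$. Differentiation gives $\|\nabla^2\langle a,b\rangle\|\le C_0\|a\|$ with an absolute $C_0\ge1$. Put

$$M=\frac{\kappa+1}2,\qquad \gamma=\frac{\kappa-1}{4C_0(\kappa+1)},\qquad s=\frac\gamma8N^{-1/d}.$$

By volume comparison, the ball of radius $1/4$ about $\frac34e_1$ contains $N/2$ points at mutual distance at least $N^{-1/d}/4$. Let $u_1,\dots,u_N\in B$ be these points and their negatives. The two halves are at distance at least one.

For words $\sigma$ over $[N]$, define centers by

$$c_\varnothing=0,\qquad c_{\sigma i}=c_\sigma+\gamma s^{|\sigma|}u_i.$$

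The *cell* of $\sigma$ is the open ball of radius $s^{|\sigma|}$ about $c_\sigma$. Sibling cells are disjoint. Because $\gamma+s<1/2$, they lie in the concentric half of their parent's cell.

Let $\mathcal T$ be the tree of words of length at most $n$. For $a\in E:=(\mathbb R^d)^{\mathcal T}$, define

$$f_a(x)=\frac M2\|x\|^2-M\gamma\sum_{\sigma\in\mathcal T}s^{2|\sigma|}\left\langle a_\sigma,\ b\!\left(\frac{x-c_\sigma}{s^{|\sigma|}}\right)\right\rangle. \tag{4.2}$$

After subtracting a known constant, each scalar measurement of $f_a$ is a linear functional of $a$.

**Lemma 4.1.** *Let $\theta\in[N]^{n+1}$. Suppose that $\|a_\sigma\|\le1$ for all $\sigma$, and that $a_{\theta_{\le k}}=u_{\theta_{k+1}}$ for $0\le k\le n$. Then $f_a\in\mathcal F_\kappa$, and its minimizer is $c_\theta$.*

*Proof.* The cells containing a point are nested. For all but the deepest, the corresponding summand is affine near that point. Hence

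$$\|\nabla^2f_a-MI\|\le M\gamma C_0=(\kappa-1)/8. \tag{4.3}$$

The point $c_\theta$ lies on the plateau of each ancestor and in no other cell of $\mathcal T$. Its gradient is therefore $M(c_\theta-\gamma\sum_{k=0}^ns^ku_{\theta_{k+1}})=0$. $\square$

### 4.2 The prior

Draw $\theta$ uniformly and set the coefficients on its path as in Lemma 4.1. For any other node $\sigma$, let $i(\sigma)$ be the length of its common prefix with $\theta$, and put $j(\sigma)=|\sigma|-i(\sigma)\ge1$.

Given $\theta$, draw the coordinates of these *decoy* coefficients independently. A coordinate at distance $j=j(\sigma)$ equals $\rho^j\xi$, where $\xi$ is a standard normal variable conditioned on

$$|\xi|\le h_j:=\rho^{-j}/\sqrt d.$$

Every realization satisfies Lemma 4.1. Also, $h_j^2\ge8j\log N$.

Truncation keeps the curvature bounded at arbitrary depth. The next lemma, proved in Appendix A.1, lets us use Gaussian calculations nonetheless.

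**Lemma 4.2.** *Let $\xi$ be standard normal conditioned on $|\xi|\le h$, where $h\ge1$. If $\zeta$ is an independent standard normal variable and $0<w\le1$, then*

$$\mathrm{TV}\big(\xi,\ \sqrt{1-w^2}\,\xi+w\zeta\big)\le we^{-h^2/2}.$$

## 5 Information revealed by a batch of linear queries

### 5.1 Exposure

In this subsection, $E$ is any finite-dimensional space. Let $D$ and $\Gamma$ be nonnegative quadratic forms on $E^*$, describing a signal and a noise. Define the *exposure* of a subspace $V\subseteq E^*$ by

$$e(V;D,\Gamma)=\lim_{\epsilon\downarrow0}\operatorname{tr}\big[(\Gamma|_V+\epsilon I)^{-1}D|_V\big],$$

using any auxiliary inner product. It is infinite if $\Gamma(\lambda)=0<D(\lambda)$ for some $\lambda\in V$. Otherwise it equals $\sum_iD(\lambda_i)$ for any maximal $\Gamma$-orthonormal family in $V$. These descriptions give three properties.

- **(E1)** Exposure increases with $V$ and $D$, and decreases with $\Gamma|_V$. It is linear in $D$ and homogeneous of degree $-1$ in $\Gamma$.
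- **(E2)** When it is finite, $D\le e(V;D,\Gamma)\,\Gamma$ on $V$.
- **(E3)** If $D\le\Gamma$, adding one dimension to $V$ increases exposure by at most one.

Write $Y(z)$ for the transcript of a deterministic algorithm on input $z\in E$.

**Lemma 5.1 (Gaussian masking).** *Fix $a\in E$, and let $G$ be centered Gaussian with covariance form $\Gamma$. Let $W$ be independent of $G$, and let $Z=Z(W)\in E$ satisfy $\mathbb E\lambda(Z)^2\le D(\lambda)$ for all $\lambda$. Suppose that the span $V$ of the algorithm's measurements always satisfies $e(V;D,\Gamma)\le t^2$. Then*

$$\mathrm{TV}\big((W,Y(a+G)),\ (W,Y(a+G+Z))\big)\le t/2.$$

*For an unrestricted algorithm and a fixed $z\in E$,*

$$\mathrm{TV}\big(Y(a+G),Y(a+G+z)\big)\le t/2+\mathbb P\big(e(V;z\otimes z,\Gamma)>t^2\big), \tag{5.1}$$

*where $V$ is the span generated on input $a+G$.*

*Proof.* Orthogonalize the measurements with respect to $\Gamma$ as they are made. This preserves the information in the transcript. A residual $\lambda$ with $\Gamma(\lambda)=0$ also has $D(\lambda)=0$. Almost surely, $G$ annihilates $\ker\Gamma$ and $Z$ annihilates $\ker D$, so the reply is $\lambda(a)$ in both experiments.

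Normalize the other residuals to obtain $\lambda_1,\lambda_2,\dots$. Given $W$ and the past, the $i$th reply is normal with variance one. Its means in the two experiments differ by $\lambda_i(Z)$. By the chain rule, the Kullback–Leibler divergence of the first experiment from the second is

$$\tfrac12\,\mathbb E\sum_i\lambda_i(Z)^2\le\tfrac12\,\mathbb E\sum_iD(\lambda_i)\le t^2/2.$$

These expectations are taken in the first experiment, where the $\lambda_i$ are independent of $Z$. Pinsker's inequality proves the first claim.

For (5.1), stop just before exposure would exceed $t^2$, and couple the stopped transcripts using the first claim. If they agree and no stop occurs, the full transcripts agree. $\square$

### 5.2 An unexposed subtree is hidden

Return to Section 4. For $0\le k\le n$, let $\mathcal T_k$ be the subtree rooted at $\theta_{\le k}$. Define two forms, both determined by $\theta_{\le k}$:

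$$D_k(\lambda)=\sum_{\sigma\in\mathcal T_k}\rho^{2(|\sigma|-k)}\|\lambda_\sigma\|^2,\qquad
\Gamma_k(\lambda)=\sum_{\substack{\sigma\text{ decoy}\\ i(\sigma)<k}}4^{-(k-1-i(\sigma))}\rho^{2j(\sigma)}\|\lambda_\sigma\|^2.$$

Let $V_r$ be the span of the measurements in rounds $1,\dots,r$, with $V_r=\{0\}$ for $r\le0$. Let $\tau_k$ be the first round $r\le R$ for which

$$e(V_r;D_k,\Gamma_k)>t^2,$$

and put $\tau_k=R+1$ if there is none. Let $Y^{(k)}$ be the transcript of the rounds strictly before $\tau_k$.

**Lemma 5.2.** *Given $\theta_{\le k}$, the pair $(\theta_{>k},Y^{(k)})$ is within TV distance $2t$ of a pair consisting of a uniform suffix and an independent transcript of the same stopped algorithm.*

*Proof.* Condition on $\theta_{\le k}$. Let $Z$ be the restriction of $a$ to $\mathcal T_k$. The coefficients outside $\mathcal T_k$ are independent of $W=(\theta_{>k},Z)$.

We first show that

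$$\mathbb E\lambda(Z)^2\le4D_k(\lambda). \tag{5.2}$$

A node at relative depth $\ell$ leaves the path after exactly $i<\ell$ steps with probability at most $N^{-i}$. Its decoy variance per coordinate, averaged over the suffix, is therefore at most

$$\sum_{i<\ell}N^{-i}\rho^{2(\ell-i)}\le2\rho^{2\ell}.$$

Given $\theta$, decoys are centered and independent. They contribute at most $2D_k(\lambda)$, with no cross terms.

By Cauchy–Schwarz, the square of the path contribution is at most $2\sum_\ell2^\ell\|\lambda_{\theta_{\le k+\ell}}\|^2$. A node at relative depth $\ell$ is on the path with probability $N^{-\ell}$. Since $2/N\le\rho^2$, this contribution also has mean at most $2D_k(\lambda)$. This proves (5.2).

Next apply Lemma 4.2 independently to all decoy coordinates outside $\mathcal T_k$, with $w=2^{-(k-1-i(\sigma))}$. At most $N^j$ nodes have given indices $i$ and $j$. The total TV cost is at most

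$$\sum_{i<k}2^{-(k-1-i)}\sum_{j\ge1}dN^jN^{-4j}\le4dN^{-3}\le t.$$

The modified input has the form $a^\circ+G+Z$, where $a^\circ$, $G$ and $W$ are independent and $G$ is Gaussian with covariance $\Gamma_k$. Condition on $a^\circ$ and apply Lemma 5.1 with $D=4D_k$ and threshold $2t$. At a further cost $t$, we may remove $Z$. The transcript is then independent of the suffix. $\square$

### 5.3 One round rarely exposes the next level

Call a level $k<n$ *bad* if

$$e(V_{\min\{\tau_k,R\}};D_\ell,\Gamma_\ell)>t^2\quad\text{for some }\ell\in\{k+1,\dots,n\},$$

and *good* otherwise.

**Lemma 5.3.** *Each level is bad with probability at most $3t$.*

*Proof.* Condition on $\theta_{\le k}$. Put $r=\min\{\tau_k,R\}$ and $V=V_r$. A batch is chosen before it is answered, so $Y^{(k)}$ determines $V$. At cost $2t$, Lemma 5.2 lets us treat $V$ as independent of $\theta_{>k}$.

Let $D^\circ$ be $D_k$ with its root term deleted. The definitions give

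$$\bar\Gamma:=\tfrac14\Gamma_k+D^\circ=\Gamma_{k+1}+\rho^2D_{k+1}. \tag{5.3}$$

In particular, $\bar\Gamma$ does not depend on the suffix. Since $r-1<\tau_k$, properties (E3) and (E1) imply

$$e(V;D^\circ,\bar\Gamma)\le e(V_{r-1};D^\circ,\bar\Gamma)+m\le4t^2+m\le2m. \tag{5.4}$$

Thus all earlier rounds together contribute at most $4t^2$, however many there were.

For $\ell>k$, averaging over the suffix gives $\mathbb ED_\ell\le(N\rho^2)^{-(\ell-k)}D^\circ$. Define

$$S=\sum_{\ell=k+1}^n4^{\ell-k}\,e(V;D_\ell,\bar\Gamma).$$

By (5.4) and (4.1),

$$\mathbb ES\le2m\sum_{i\ge1}\left(\frac4{N\rho^2}\right)^i\le\frac{16m}{N\rho^2}\le t^3.$$

Hence $S\le t^2$ with probability at least $1-t$.

On this event, (E2) gives $\rho^2D_{k+1}\le\bar\Gamma/2$ on $V$. By (5.3), $\Gamma_{k+1}\ge\bar\Gamma/2$ on $V$. It follows that, on $V$,

$$\Gamma_\ell\ge4^{-(\ell-k-1)}\Gamma_{k+1}\ge4^{-(\ell-k)}\bar\Gamma\qquad(\ell>k).$$

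Therefore $e(V;D_\ell,\Gamma_\ell)\le S\le t^2$ for every $\ell>k$, and the level is good. $\square$

### 5.4 Completion of the main theorem

*Proof of Theorem 3.1.* Suppose $\tau_n\le R$. A good level $k$ has $\tau_\ell>\min\{\tau_k,R\}$ for every $\ell>k$. Taking $\ell=n$ shows that $\tau_k<R$. The good levels therefore have distinct times in $\{1,\dots,R-1\}$, so at least $n-R+1$ levels are bad. Markov's inequality gives

$$\mathbb P(\tau_n\le R)\le\frac{3tn}{n-R+1}\le3t\Lambda.$$

If $\tau_n>R$, the output is a function of $Y^{(n)}$. Given $\theta_{\le n}$, the possible minimizers form two equally likely groups at distance at least $\gamma s^n$. Lemma 5.2 with $k=n$ now yields

$$\mathbb P\big(\|\hat x-c_\theta\|<\gamma s^n/2\big)\le3t\Lambda+2t+\frac12\le\frac{23}{36}<\frac23.$$

Averaging over the prior produces a fixed objective with this bound. Substituting $s$ and using (4.1) proves (3.1), with $c_\kappa=c\gamma$. Appendix A.2 derives (a), (b) and (c). $\square$

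## 6 Lifting chains to linear information

A mask for a late part of the secret depends on earlier parts, so it must be masked in turn. The point of the following construction is that every mask is again a chain. It is therefore as cheap to hide as the original array.

### 6.1 Proof of Theorem 3.2

**Construction.** For the fixed detection sets, chains form a finite-dimensional vector space. For $0\le k\le n-2$ and $\omega\in\prod_{i>k}\Sigma_i$, define

$$(\Delta_{k,\omega}h)(x,\theta)=h(x,\theta_{\le k},\omega)-h(x,\theta_{\le k},\omega_{k+1},*,\dots,*).$$

If $h$ is a chain, so is $\Delta_{k,\omega}h$. Condition (C) is inherited for $i\le k$, and the array does not depend on $\theta_i$ for $i>k$. Moreover, it vanishes at $x$ unless $x$ detects an entry of $\omega$. For uniform $\omega$, this has probability at most $np$.

In this subsection, put $t=1/(20n)$ and $K^2=6T^2/t^3$. Start with $H_{n-1}=g$. For $k=n-2,\dots,0$, let $G_k$ be a centered Gaussian array, independent of those already drawn, with covariance

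$$K^2\,\mathbb E\big[\Delta_{k,\omega}H_{k+1}\otimes\Delta_{k,\omega}H_{k+1}\big].$$

The expectation is over $H_{k+1}$ and an independent uniform $\omega$. Set $H_k=H_{k+1}+G_k$. Almost surely, $G_k$ is a chain depending only on $x$ and $\theta_{\le k}$. Finally, draw $\theta$ independently and put $F=H_0(\cdot,\theta)$.

**Size of the masks.** Let $v_k=\max_{x,\theta}\mathbb EH_k(x,\theta)^2$, where the maximum includes words with blanks. For fixed $x$ and $\theta$, the vanishing property gives

$$\mathbb EG_k(x,\theta)^2\le4npK^2v_{k+1},\qquad v_k\le(1+4npK^2)v_{k+1}.$$

Our assumption on $p$ ensures $4n^2pK^2\le1$, so every $v_k\le3$. Given $\theta$, each coordinate of $F-g(\cdot,\theta)$ is thus centered Gaussian with variance at most $12n^2pK^2$. The Gaussian maximal inequality proves (i).

**Hybrids.** Put $F^r=H_0(\cdot,\theta_{\le r},*,\dots,*)$. Let $Y_r$ and $Y_r'$ be the $r$-round transcripts on $F$ and $F^r$, and set

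$$\epsilon_r=\mathrm{TV}\big((\theta,G_{\ge r},Y_r),\ (\theta,G_{\ge r},Y'_r)\big).$$

Then $\epsilon_0=0$. For $r\le n-2$,

$$Z:=F-F^{r+1}=(\Delta_{r,\theta_{>r}}H_{r+1})(\cdot,\theta)$$

depends only on $\theta$ and $G_{>r}$. Given $\theta$, the covariance form of $G_r(\cdot,\theta)$ is

$$\Gamma(\lambda)=K^2\,\mathbb E[\lambda(Z)^2\mid\theta_{\le r}].$$

Condition on $\theta$ and on every mask except $G_r$, and apply (5.1) with shift $-Z$. After averaging,

$$\epsilon_{r+1}\le t/2+\mathbb P\big(e(V;Z\otimes Z,\Gamma)>t^2\big). \tag{6.1}$$

Here $V$ is spanned by the first $r+1$ batches and is determined by $Y_r$. The event is a function of $(\theta,G_{>r},Y_r)$. At cost $\epsilon_r$, we may therefore compute its probability with $Y'_r$ in place of $Y_r$.

**Exposure in the hybrid.** Fix $\theta_{\le r}$ and $G_{\le r}$, and write $G_{>r}$ as a linear image of a standard Gaussian vector $\zeta$. The transcript $Y'_r$ consists of at most $T$ adaptive affine measurements of $\zeta$. Orthonormalizing them shows that, given $Y'_r$, the vector $\zeta$ has covariance at most $I$ and a mean $\mu$ with $\mathbb E\|\mu\|^2\le T$. The suffix $\omega=\theta_{>r}$ is independent of $(\zeta,Y'_r)$.

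For a fixed functional $\lambda$, write $\lambda(Z)=\alpha_\omega+\langle\beta_\omega,\zeta\rangle$. Then

$$\begin{aligned}
\mathbb E[\lambda(Z)^2\mid Y'_r]
&\le\mathbb E_\omega\big[(\alpha_\omega+\langle\beta_\omega,\mu\rangle)^2+\|\beta_\omega\|^2\big]\\
&\le(2+\|\mu\|^2)\,\mathbb E_\omega\big[\alpha_\omega^2+\|\beta_\omega\|^2\big]
=(2+\|\mu\|^2)\,\Gamma(\lambda)/K^2.
\end{aligned}$$

By (E1) and (E3), the expected exposure is at most $T(T+2)/K^2\le t^3/2$. Markov's inequality and (6.1) give $\epsilon_{r+1}\le\epsilon_r+t$. Hence $\epsilon_R\le1/20$. Since $Y'_R$ is independent of $\theta_{>R}$, this proves (ii). $\square$

### 6.2 From arrays to objectives

**Lemma 6.1.** *Let $\varphi_\theta(x)$ be a chain on $2B$, bounded by $L\ge1$, and $L$-Lipschitz in $x$ when $\theta$ has no blanks. Let $0<\eta\le1/2$, and suppose that $\log(1/p)\ge C\log(2ndqL/\eta)$. There are a smooth probability density $\psi$ supported in $\eta B$ and a random $f\in C^\infty(B)$, coupled with a uniform $\theta$, such that the following holds. For every algorithm with $R<n$ rounds, with probability at least $4/5$:*

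*(i) the value, gradient and Hessian of $f-\varphi_\theta*\psi$ have norm at most $\eta$ on $B$; and*

*(ii) the output detects no $\theta_i$ with $i>R$.*

*Proof.* Take $\psi$ to be a product of copies of a fixed bump, rescaled to $[-\eta/\sqrt d,\eta/\sqrt d]$. Its partial derivatives of order at most two have $L^1$ norm at most $Cd/\eta^2$. Convolution therefore turns a uniform error $2\nu$ into an error satisfying (i), where $\nu=c\eta^3/d^2$.

Let $X$ be a $\nu$-net of $2B$ with $\log|X|\le d\log(6/\nu)$. Apply Theorem 3.2 to $g=\varphi/L$ with $T=nm$, after replacing $X$ by a $(\nu/L)$-net, whose logarithmic size is at most $d\log(6L/\nu)$. Extend $LF$ to be constant on the Voronoi cells of $X$, and convolve with $\psi$ to obtain $f$.

By Markov's inequality and the condition on $p$, the extension is uniformly within $2\nu$ of $\varphi_\theta$ with probability at least $9/10$. The map $F\mapsto f$ is linear, so measurements of $f$ are measurements of $F$. Hence (ii) fails with probability at most $1/20+np\le1/10$. $\square$

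In both applications, split $x$ into blocks $x_1,\dots,x_n$ of dimension $\ell=\lfloor d/n\rfloor$, possibly with leftover coordinates. Take $\Sigma_i=\{\pm\ell^{-1/2}\}^\ell$, write $v_i$ for $\theta_i$, and interpret a blank as the zero vector. Say that $x$ detects $v_i$ when

$$|\langle v_i,x_i\rangle|>\alpha\|x_i\|.$$

Hoeffding's inequality gives $p=2e^{-\ell\alpha^2/2}$.

In each case, (i) will put the objective in the required class, and (i) and (ii) together will force failure. Since $4/5>1/3$, this contradicts Assumption 2.3.

### 6.3 Lipschitz objectives

*Proof of Theorem 3.3(a).* Put $\alpha=1/(2\sqrt n)$ and

$$w_v(y)=\max\{\langle u,y\rangle:\|u\|\le1,\ |\langle u,v\rangle|\le\alpha\}.$$

This function is convex and 1-Lipschitz. It equals $\|y\|$ whenever $|\langle v,y\rangle|\le\alpha\|y\|$. For a unit vector $v$, it satisfies $w_v(rv)=\alpha|r|$. Define

$$\varphi_\theta=\max_{i\le n}P_i,\qquad
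P_i(x)=\langle v_i,x_i\rangle+\alpha w_{v_i}(x_i)+2\alpha\sum_{j>i}w_{v_j}(x_j).$$

It is convex, vanishes at zero, and is 2-Lipschitz because $(1+\alpha)^2+4\alpha^2n\le4$.

If neither $v_{i-1}$ nor $v_i$ is detected, then

$$P_{i-1}-P_i=\big(\langle v_{i-1},x_{i-1}\rangle+\alpha\|x_{i-1}\|\big)+\big(\alpha\|x_i\|-\langle v_i,x_i\rangle\big)\ge0.$$

This remains true after blanking $v_i$, which changes no other $P_j(x)$. Thus (C) holds.

At the unit vector $-n^{-1/2}(v_1,\dots,v_n)$, every $P_i$ is at most

$$-n^{-1/2}(1-2\alpha^2n)=-\frac1{2\sqrt n}.$$

At a point that does not detect $v_n$, we have $\varphi_\theta\ge P_n\ge0$.

If $d\ge Cn^2\log(2dq)$, Lemma 6.1 applies with $L=4$ and $\eta=1/(26\sqrt n)$. Use the objective $(f+\eta\|x\|^2/2)/3$, whose measurements can be computed from those of $f$. Under (i), it belongs to $\mathcal L$, and $|f-\varphi_\theta|\le3\eta$ on $B$. Under (ii) as well, the output has gap at least

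$$\frac13\left(\frac1{2\sqrt n}-\frac{13\eta}2\right)=\frac1{12\sqrt n}.$$

So $n$ rounds are necessary whenever $\varepsilon<1/(12\sqrt n)$ and $d\ge Cn^2\log(2dq)$. $\square$

### 6.4 Large condition number

*Proof of Theorem 3.3(b).* Suppose $R<(\sqrt\kappa/10)\log(1/(8\delta))$. Put

$$h=5/\sqrt\kappa\le\tfrac12,\qquad \vartheta=1-h,\qquad \alpha=h^2/100,\qquad n=R+\lceil1/h\rceil.$$

Let $\Psi(y,z)$ be twice the squared distance from $(y,z)$ to the convex cone $\{z\ge\max(y,0)\}$. It is convex with 4-Lipschitz gradient, and

$$\Psi(y,z)=2(-z)_+^2\ \text{ if }y\le0,\qquad \Psi(y,z)=(y-z)_+^2\ \text{ if }z\ge0.$$

Write $z_i=\langle v_i,x_i\rangle$ and $r_i=\|(x_{i-1},x_i)\|$. Define

$$\varphi_\theta(x)=\|x\|^2+K\sum_{i=2}^n\Psi(z_{i-1}-\alpha r_i,\ z_i+\alpha r_i)+\beta\|x_n\|^2-(1+\beta)\sqrt h\,z_1,$$

where

$$r=\sqrt{1+\vartheta^2},\qquad u=h-2\alpha r,\qquad K=\frac{\vartheta}{u(h+4\alpha\vartheta/r)},\qquad \beta=Ku\left(1-\frac{2\alpha}r\right).$$

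Since $u\ge h/2$, we have $K\le2/h^2$ and $0\le\beta\le1/h$.

**Chain condition.** If $v_i$ is undetected, the first argument of link $i+1$ is nonpositive. That link is then unchanged by blanking $v_i$. If $v_{i-1}$ is also undetected, link $i$ is zero before and after blanking. Thus (C) holds.

**Curvature.** Each link is homogeneous of degree two and has Lipschitz gradient. Its inner map has Jacobian norm at most $1+\sqrt2\alpha$, and $\|\nabla^2r_i\|\le1/r_i$. Also, $\|\nabla\Psi\|\le4(1+\sqrt2\alpha)r_i$ at its argument. By the chain rule, its Hessian lies almost everywhere between $-6\alpha I$ and $(5+6\alpha)I$ on its two blocks. Each block belongs to at most two links, so

$$\tfrac32I\preceq\nabla^2\varphi_\theta\preceq22h^{-2}I\preceq(\kappa-1)I\quad\text{almost everywhere}.$$

**Minimizer.** Let $x^\circ_i=\frac12\sqrt h\,\vartheta^{i-1}v_i$, with leftover coordinates zero. Then $\|x^\circ\|\le1/2$. At $x^\circ$, the gradients of link $i$ in its two blocks are

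$$2uz_{i-1}(1-2\alpha/r)\,v_{i-1}\qquad\text{and}\qquad-2uz_{i-1}(1+2\alpha\vartheta/r)\,v_i.$$

The choice of $K$ makes the total gradient vanish in blocks $2,\dots,n-1$. The term $\beta\|x_n\|^2$ replaces the contribution of the missing link $n+1$, and the linear term cancels the gradient in block one. Hence $\nabla\varphi_\theta(x^\circ)=0$.

**Conclusion.** Apply Lemma 6.1 with $L=C\kappa$ and $\eta=\delta/(2\kappa)$. Since $\alpha=1/(4\kappa)$ and $n\le C\sqrt\kappa\log(1/\delta)$, the assumed dimension suffices. Under (i), $f\in\mathcal F_\kappa$, and strong convexity gives

$$\|x_f^*-x^\circ\|\le\|\nabla f(x^\circ)\|\le\eta+\kappa\eta\le\delta.$$

Under (ii),

$$\|\hat x-x^\circ\|^2\ge(1-\alpha^2)\sum_{i>R}\|x_i^\circ\|^2\ge(1-\alpha^2)\frac{1-e^{-2}}8\,\vartheta^{2R}\ge\frac{\vartheta^{2R}}{16}.$$

Finally, $\vartheta^R\ge e^{-2hR}>8\delta$. Therefore $\|\hat x-x_f^*\|>\delta$. $\square$

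## 7 Consequences and open questions

Exact agreement outside a cell is impossible for distinct analytic functions, and Li leaves analytic objectives open for this reason. Our argument needs only linear dependence on the hidden coefficients.

**Corollary 7.1 (Polynomial objectives).** *Theorems 3.1 and 3.3 remain true, after adjusting $c_\kappa$, $c$ and $C$, when the objectives are required to be polynomials.*

*Proof.* Replace each of the finitely many basis functions in (4.2) by a polynomial close to it in $C^2(B)$. The family remains affine in $a$, so Section 5 applies. The coefficients are bounded and (4.3) has slack. Sufficiently close approximation therefore preserves the curvature range and moves all minimizers by a uniformly small amount.

In Lemma 6.1, likewise approximate the images of the coordinate vectors under $F\mapsto f$. The vector $F$ is bounded on the event used to prove (i), so the additional error can be made arbitrarily small. $\square$

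The degrees depend on the problem parameters. No common bound on higher derivatives is claimed.

**What the theorems explain.** For these classes, adaptivity remains necessary even when queries can reach every part of the objective. A linear measurement cannot separate the relevant cell from its decoys until earlier rounds have narrowed the search.

**What they leave open.** Theorem 3.1 fixes $\kappa$, and Theorem 3.3(b) requires large $d$. The sharp joint dependence between these regimes is not determined here. A logarithmic factor also remains in Theorem 3.1(c). Finally, Appendix A.3 shows that linear information changes the width exponent for Lipschitz objectives in low dimension. We do not know the optimal exponent in that setting.

## References

E. Arias-Castro, E. Candès and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 2013.

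G. Braun, C. Guzmán and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 2017.

S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019. arXiv:1906.10655.

Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

G. Cormode and S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *Journal of Algorithms*, 2005.

J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *COLT*, 2019.

Y. Dorn. Optimal oracle complexity of superfast convex methods. arXiv:2612.25554, 2026.

J. Duchi, P. Bartlett and M. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 2012.

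A. Garg, R. Kothari, P. Netrapalli and S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS*, 2021.

D. Krieg, E. Novak and M. Ullrich. On the power of adaption and randomization. arXiv:2406.07108, 2024.

X. Li. Parallel first-order optimization in one dimension: a tight round–width tradeoff via moment shielding. Preprint.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

E. Price and D. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013.

K. Sikorski. Bisection is optimal. *Numerische Mathematik*, 1982.

J. Traub, G. Wasilkowski and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

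B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A Additional details

### A.1 A Gaussian component in bounded noise

*Proof of Lemma 4.2.* Write $w=\sin\phi$ with $0<\phi\le\pi/2$. Let $\zeta_0,\zeta$ be independent standard normals, and put $\zeta_1=\zeta_0\cos\phi+\zeta\sin\phi$. The two laws in question are those of $\zeta_0$ and $\zeta_1$, conditioned on $|\zeta_0|\le h$.

The second density is at most the standard normal density divided by $\mathbb P(|\zeta_0|\le h)$. On $[-h,h]$, this bound is the first density. Their TV distance is therefore $\mathbb P(|\zeta_1|>h\mid|\zeta_0|\le h)$.

The radius of $(\zeta_0,\zeta)$ exceeds $h$ with probability $e^{-h^2/2}$. Given such a radius, the event $|\zeta_1|>h$ consists of two arcs, and the event $|\zeta_0|>h$ is their rotation by $\phi$. The set difference has angular probability at most $\phi/\pi\le w/2$. Divide by $\mathbb P(|\zeta_0|\le h)\ge1/2$. $\square$

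### A.2 The three comparisons in Theorem 3.1

If $R$ rounds suffice, then (3.1) implies, for every $n\ge R$,

$$\log\frac1\delta<(n+1)\log\frac1{c_\kappa}+\frac nd\log(Q\log2Q). \tag{A.1}$$

For $\delta\le c_\kappa$, the case $n=R=0$ is impossible, so $R\ge1$.

For (a), take $n=2R$. Then $Q\le8q$, and (A.1) gives $\log(1/\delta)=O_\kappa(R(1+(\log q)/d))$.

For (b), take $n=\lceil(1+\epsilon)R\rceil$ with fixed $\epsilon>0$. Then $\Lambda\le1+1/\epsilon$, and the right side of (A.1) is at most $(n+1)(1+o(1))(\log q)/d$. Let $\epsilon$ tend to zero.

For (c), take $n=R$. This gives $q\log2q=\Omega(\delta^{-d/R})$. A total query budget is also a width cap, and width $q$ uses at most $Rq$ queries.

All three upper bounds follow from Proposition 2.4. Its logarithmic progress per round is

$$\max\left\{\log\frac{\kappa+1}{\kappa-1},\ \frac{\log q}d-\log3\kappa\right\}=\Theta_\kappa\left(1+\frac{\log q}d\right),$$

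and this is $(1-o(1))(\log q)/d$ in the regime of (b).

### A.3 A case in which linear information helps

Take $d=1$, $f\in\mathcal L$ and one round. For a dyadic interval $[x,x+h]$, the linear functional

$$\tfrac12\big(f(x)+f(x+h)\big)-f(x+h/2)$$

lies between zero and $\frac h4(f'(x+h)-f'(x))$. At each scale, these coefficients therefore sum to at most $h/2$.

Let $k$ be a power of two, and measure $f$ on the grid of mesh $1/k$. At each scale $k^{-2}<h\le k^{-1}$, apply a count-min sketch to the coefficients (Cormode and Muthukrishnan, 2005). For a nonnegative vector of length $O(k^2)$, this uses $O(k\log k)$ nonadaptive linear measurements. With probability at least $1-1/(3k)$, it estimates every entry within $1/k$ times the sum of the entries.

The coefficients are the successive corrections to the piecewise linear interpolant of $f$, and corrections at one scale have disjoint interiors. Summing them reconstructs $f$ uniformly within $O(k^{-2})$. Thus $O(k\log^2k)$ measurements give gap $O(k^{-2})$ with probability at least $2/3$.

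For values and gradients, put $h=1/(100q)$ and draw $z$ uniformly from $[-1/2,1/2]$. Consider slight mollifications of

$$\max\{|x-z|,\ h\pm(x-z)/2\},$$

with a uniform sign. The two functions agree outside an interval of length $5h$ about $z$, which a batch hits with probability at most $1/20$. No point has gap below $h/4$ for both signs. Gap $\Omega(1/q)$ is therefore unavoidable.
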